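# A short proof of concavity for likelihood-based regression with finite-support responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekvall and Bottai (2022) study regression models in which each response probability is the integral of a log-concave density over an interval whose endpoints are affine in the parameter. Their central theorem says that the log-likelihood is concave, and strictly so under further conditions. We prove both assertions by one linear change of variables and the fact that centering an interval cannot decrease the integral of an even, unimodal function. The proof uses no derivatives and no form of Prékopa's theorem. Its explicit remainder also shows that the Hessian is negative definite for smooth, strictly log-concave densities, from which we recover the two main asymptotic results for the model.

## 1 Introduction

Ordinal scores, rounded measurements, and interval-censored event times can all be modeled by asking which interval contains a latent variable. If that variable has density $r$ and distribution function $R$, an observation contributes a factor $R(b)-R(a)$ to the likelihood. Ekvall and Bottai (2022), EB for short, take $r$ log-concave and $a$ and $b$ affine in the parameter. Their theory rests on their Theorem 2.1 (Theorem 1 in their Supporting Information), which gives concavity and strict concavity of the log-likelihood. The purpose of this note is to prove that theorem by simpler means.

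Concavity in such models goes back to Burridge (1981) and Pratt (1981). The usual proof invokes the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave, and strictness then needs a second argument. EB partition two intervals so as to meet the hypotheses of another theorem of Prékopa, and then pass to the Hessian. For convolutions and marginals, Zhao and Xia (2018) use the equality cases of the Prékopa–Leindler inequality, due to Dubuc (1977). More recently, Sablica et al. (2026) obtained strict concavity in a wider class of latent polyhedral models.

Two standard ways to avoid citing these results are to differentiate twice and to repeat the transport proof of the Prékopa–Leindler inequality (see Gardner, 2002). The first needs a smooth, positive density, and so an approximation step in general. The second constructs and differentiates two quantile maps, changes variables along their average, and combines log-concavity with the arithmetic–geometric mean inequality. The proof here needs only a linear substitution and one monotonicity property. It treats bounded intervals, half-lines, and non-smooth or vanishing densities together.

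The idea is as follows. Write two independent draws from $r$ as $u+v$ and $u-v$. They fall in $(a+h,b+k)$ and $(a-h,b-k)$, respectively, exactly when

$$
|v-h|<u-a \quad\text{and}\quad |v-k|<b-u. \tag{1}
$$

For fixed $u$, the joint density is a non-increasing function of $|v|$. Keep only the narrower of the two windows in (1), and center it at zero. Neither step lowers the probability, and the result is the event (1) with $h=k=0$. This is midpoint log-concavity of the interval probability.

The ingredients are classical. The centering step is the one-dimensional case of the inequality of Anderson (1955). Working along lines of constant sum is standard for Schur-concave densities (Marshall and Olkin, 1974), and our non-strict inequality is a comparison of a rectangle with a square of the kind studied by Tong (1982) and Karlin and Rinott (1983). Our contribution is to use (1) to get one explicit bound that yields concavity, strict concavity, and a negative definite Hessian. None of the results just cited is assumed.

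Section 2 states the theorem, and Appendix A.1 is its complete proof. Section 3 and the rest of the appendix treat the asymptotic consequences.

## 2 Model

Let $r$ be a log-concave density on $\mathbb R$ and let $\Theta\subseteq\mathbb R^d$ be convex. The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ takes values in a finite set $\mathcal Y_i$ with mass function

$$
f^i_\theta(y)=R(b_i)-R(a_i),\qquad [a_i,b_i]^{\mathsf T}=Z_i\theta+m_i,\qquad \theta\in\Theta .
$$

Here $Z_i\in\mathbb R^{2\times d}$ and $m_i$ depend on $y$ and on non-random predictors, which we suppress. The first element of $m_i$ may be $-\infty$ and the second may be $\infty$, in which case the corresponding row of $Z_i$ is zero. The set $\mathcal Y_i$ contains only possible outcomes, meaning that each has positive probability for some $\theta\in\Theta$.

Write $\ell^i(\theta)=\log f^i_\theta(Y_i)$ and $\ell_n=\sum_{i=1}^n\ell^i$, with $\log 0=-\infty$. Let $\Theta_+=\{\theta\in\Theta:\ell_n(\theta)>-\infty\}$.

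**Theorem 2.1.** *The function $\ell_n$ is concave on $\Theta$. Suppose in addition that $r$ is strictly positive and strictly log-concave and that $\sum_{i=1}^n Z_i^{\mathsf T}Z_i$ is positive definite. Then $\ell_n$ is strictly concave on the convex set $\Theta_+$, which contains the interior of $\Theta$.*

This contains EB's theorem, whose strict part concerns open, convex subsets of $\Theta$ and also assumes that $r$ is continuously differentiable.

## 3 Asymptotic properties

The results in this section are Theorems 3.1 and 3.3 of EB. Call $r$ *regular* if it is strictly positive, strictly log-concave, and continuously differentiable. Let $\theta_*$ be the true parameter. We write $\|\cdot\|$ for the Euclidean or spectral norm. No constant below depends on $i$, $n$, or $d$, and the same holds for $\rho$ and $E$ in the following assumption.

**Assumption 1.** There are $\rho>0$, $c_1<\infty$, and a compact $E\subseteq\{t\in\mathbb R^2:t_1<t_2\}$ such that the following hold for all $i$ and $y\in\mathcal Y_i$. The elements of $Z_i$ and the finite elements of $m_i$ are at most $c_1$ in absolute value. If both elements of $m_i$ are finite, then $Z_i\theta+m_i\in E$ for all $\theta$ in $N=\{\theta\in\Theta:\|\theta-\theta_*\|_1\le\rho\}$.

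### 3.1 Fixed number of parameters

Let $\mathcal I_n=\operatorname{cov}\{\nabla\ell_n(\theta_*)\}$ and $\Sigma_n=n^{-1}\sum_{i=1}^nZ_i^{\mathsf T}Z_i$.

**Theorem 3.1.** *Fix $d$. Suppose (a) $r$ is regular, (b) $\theta_*$ is interior to $\Theta$, (c) Assumption 1 holds, and (d) $\liminf_n\lambda_{\min}(\mathbb E\Sigma_n)>0$. Then $\ell_n$ has a maximizer $\hat\theta_n$ with probability tending to one, and $\mathcal I_n^{1/2}(\hat\theta_n-\theta_*)\rightsquigarrow\mathcal N(0,I_d)$.*

### 3.2 Diverging number of parameters

Let $G_n=-\ell_n/n$. For $S\subseteq\{1,\dots,d\}$, let $\Delta_S$ be the vector $\Delta$ with its elements outside $S$ set to zero. For a fixed $\kappa>0$, let $\mathcal C_\kappa$ be the event that $\Delta^{\mathsf T}\Sigma_n\Delta\ge\kappa\|\Delta\|^2$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$.

**Theorem 3.2.** *Suppose (a) $r$ is regular, (b) $\Theta$ is open, (c) Assumption 1 holds, (d) $\theta_*$ vanishes outside a set $S$ of fixed size $s$ and $\|\theta_*\|_\infty\le c_1$, and (e) $\lambda_n^2=c_2\log(d)/n\to0$ for a large enough constant $c_2$. Then there are positive constants $c_3,c_4,c_5$ such that, for large $n$ and $d$, with probability at least $\mathsf P(\mathcal C_\kappa)-d^{-c_3}$, every minimizer $\hat\theta_n^\lambda$ of $G_n(\theta)+\lambda_n\|\theta\|_1$ over $\Theta$ satisfies*

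$$
\|\hat\theta^\lambda_n-\theta_*\|^2\le c_4\frac{\log d}{n},\qquad
\|\hat\theta^\lambda_n-\theta_*\|_1\le c_5\sqrt{\frac{\log d}{n}} .
$$

Condition (e) is the choice of $\lambda_n$ made in EB's proof. The square is missing from the statement in their preprint.

## Appendix A

Define $D(a,b)=\int\mathbb I(a<w<b)\,r(w)\,\mathrm dw$. Since mass functions are non-negative, $f_\theta^i(y)=D(a_i,b_i)$ for every $\theta\in\Theta$.

### A.1 Concavity of the log-likelihood

**Lemma A.1.** *Let $-\infty\le a<b\le\infty$ and $h,k\in\mathbb R$, with $h=0$ if $a=-\infty$ and $k=0$ if $b=\infty$. Then*

$$
D(a+h,b+k)\,D(a-h,b-k)\le D(a,b)^2 .
$$

*The inequality is strict if $(h,k)\ne(0,0)$ and $r$ is strictly positive and strictly log-concave on $(a,b)$.*

*Proof.* We may assume that at least one endpoint is finite. Let $q_u(v)=r(u+v)r(u-v)$. Write the product as a double integral of $r(w_1)r(w_2)$ and substitute $w_1=u+v$, $w_2=u-v$. The two lower limits combine to $|v-h|<u-a$, and the two upper limits to $|v-k|<b-u$. Thus

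$$
D(a+h,b+k)\,D(a-h,b-k)=2\int_a^b\!\!\int \mathbb I(|v-h|<u-a)\,\mathbb I(|v-k|<b-u)\,q_u(v)\,\mathrm dv\,\mathrm du .
$$

For each $u\in(a,b)$, let $\gamma$ and $\delta$ be the radius and center of the narrower window. That is, $(\gamma,\delta)=(u-a,h)$ if $u-a\le b-u$, and $(\gamma,\delta)=(b-u,k)$ otherwise. The inner integral is at most $\int_{\delta-\gamma}^{\delta+\gamma}q_u$, and it equals $\int_{-\gamma}^{\gamma}q_u$ when $h=k=0$. Subtracting, and using that $q_u$ is even, gives

$$
D(a,b)^2-D(a+h,b+k)\,D(a-h,b-k)\ \ge\ 2\int_a^b\!\!\int_0^{|\delta|}\{q_u(\gamma-x)-q_u(\gamma+x)\}\,\mathrm dx\,\mathrm du. \tag{2}
$$

Being even and log-concave, $q_u(v)$ is non-increasing in $|v|$. Since $|\gamma-x|\le\gamma+x$, the integrand in (2) is non-negative.

Under the additional conditions, $q_u$ is strictly log-concave on $(-\gamma,\gamma)$ and hence strictly decreasing on $[0,\gamma)$. The integrand is then positive for $0<x<\gamma$. Also, $\delta\neq0$ for all $u$ near one of the finite endpoints, so the right-hand side of (2) is positive. □

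*Proof of Theorem 2.1.* Let $\theta_0,\theta_1\in\Theta_+$ have midpoint $\bar\theta$. Then $a_i<b_i$ at both points, and hence at $\bar\theta$. Apply Lemma A.1 with $[a,b]^{\mathsf T}=Z_i\bar\theta+m_i$ and $[h,k]^{\mathsf T}=Z_i(\theta_1-\theta_0)/2$. Taking logarithms and summing over $i$ gives

$$
\ell_n(\bar\theta)\ge\{\ell_n(\theta_0)+\ell_n(\theta_1)\}/2. \tag{3}
$$

Repeated bisection gives the concavity inequality for dyadic weights, and continuity of $\exp(\ell_n)$ gives it for all weights. The inequality is trivial if $\theta_0$ or $\theta_1$ is outside $\Theta_+$. So $\ell_n$ is concave and $\Theta_+$ is convex.

Now assume the additional conditions. If $\theta_0\ne\theta_1$, then $Z_i(\theta_1-\theta_0)\ne0$ for some $i$, so (3) is strict by Lemma A.1. The concave function $\ell_n$ is therefore affine on no segment in $\Theta_+$, which means it is strictly concave there.

Finally, suppose $\ell^i(\theta)=-\infty$ at an interior point $\theta$. Because $r>0$, the affine function $b_i-a_i$ is non-negative on $\Theta$ and zero at $\theta$. It is then identically zero, which contradicts that $Y_i$ is a possible outcome. □

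### A.2 Asymptotics with fixed number of parameters

The asymptotic results need a negative definite Hessian. EB infer this from strict concavity, which is not sufficient in general, as $t\mapsto-t^4$ shows. The bound (2) supplies the missing step.

**Lemma A.2.** *If $r$ is regular, then the Hessian of $\log D(a,b)$ with respect to its finite arguments is continuous and negative definite wherever $a<b$.*

*Proof.* Continuity holds because $R$ is twice continuously differentiable and $D(a,b)>0$. Take $(h,k)\neq(0,0)$ as in Lemma A.1 and put $\phi(\tau)=\log D(a+\tau h,b+\tau k)$. Apply (2) to $(\tau h,\tau k)$, divide by $\tau^2$, and let $\tau\downarrow0$. The left-hand side tends to $-D(a,b)^2\phi''(0)$. For each $u$, the inner integral divided by $\tau^2$ tends to $-\delta^2q_u'(\gamma)$. By Fatou's lemma,

$$
-D(a,b)^2\phi''(0)\ge2\int_a^b\delta^2\{-q_u'(\gamma)\}\,\mathrm du .
$$

Since $\log q_u$ is even and strictly concave and $\gamma>0$, we have $q_u'(\gamma)<0$. As before, $\delta\ne0$ on an interval, so $\phi''(0)<0$. □

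**Lemma A.3.** *Suppose $r$ is regular, Assumption 1 holds, $\theta_*$ is interior, and $\|\theta_*\|_1$ is bounded by a constant. There are constants $\epsilon,K\in(0,\infty)$ such that, for all $i$, all outcomes, and all $\theta\in N$,*

$$
\|\nabla\ell^i(\theta)\|_\infty\le K,\qquad \epsilon Z_i^{\mathsf T}Z_i\preceq-\nabla^2\ell^i(\theta)\preceq KZ_i^{\mathsf T}Z_i .
$$

*For fixed $d$, these Hessians are equicontinuous on $N$. Moreover, $\mathbb E\nabla\ell^i(\theta_*)=0$ and $\mathcal I_n=-\mathbb E\nabla^2\ell_n(\theta_*)$.*

*Proof.* If both endpoints are infinite, then $\ell^i=0$ and $Z_i=0$. Otherwise, choose a constant $C\ge c_1(\|\theta_*\|_1+\rho+1)$. For $\theta\in N$, the pair $(a_i,b_i)$ lies in one of the compact sets $E$, $\{-\infty\}\times[-C,C]$, and $[-C,C]\times\{\infty\}$. On each of them, the gradient and Hessian of $\log D$ in the finite arguments are bounded and uniformly continuous. By Lemma A.2, the eigenvalues of the Hessian are bounded above by a negative constant.

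The bounds and the equicontinuity now follow from the chain rule, because $Z_i$ has bounded elements and a zero row for any infinite endpoint. The last two identities follow from independence and from differentiating the finite sum $\sum_y f^i_\theta(y)=1$ twice at $\theta_*$, where all its terms are positive. □

*Proof of Theorem 3.1.* We use the convexity argument of Hjort and Pollard (2011), written out for this case. By Lemma A.3 and (d), the eigenvalues of $\mathcal I_n/n$ are bounded away from zero for large $n$. Put $\xi_n=\mathcal I_n^{-1/2}\nabla\ell_n(\theta_*)$. For a unit vector $t$, the variable $t^{\mathsf T}\xi_n$ has variance one and is a sum of independent, centered terms that are uniformly $O(n^{-1/2})$. Hence $\xi_n\rightsquigarrow\mathcal N(0,I_d)$ by Lindeberg's theorem and the Cramér–Wold device.

Let $Q_n(t)=\ell_n(\theta_*+\mathcal I_n^{-1/2}t)-\ell_n(\theta_*)$. Chebyshev's inequality gives $\|\nabla^2\ell_n(\theta_*)+\mathcal I_n\|=O_{\mathsf P}(n^{1/2})$. Taylor's theorem and equicontinuity then give, for every fixed $M$,

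$$
\sup_{\|t\|\le M}\left|Q_n(t)-t^{\mathsf T}\xi_n+\|t\|^2/2\right|=o_{\mathsf P}(1).
$$

Since $\xi_n=O_{\mathsf P}(1)$, it follows for every $\eta>0$ that

$$
\sup_{\|t-\xi_n\|=\eta}Q_n(t)-Q_n(\xi_n)=-\eta^2/2+o_{\mathsf P}(1).
$$

When the left-hand side is negative, concavity forces $Q_n<Q_n(\xi_n)$ everywhere outside the ball $\|t-\xi_n\|\le\eta$. A maximizer then exists, and every maximizer lies in that ball. Thus $\mathcal I_n^{1/2}(\hat\theta_n-\theta_*)=\xi_n+o_{\mathsf P}(1)$. □

### A.3 Asymptotics with diverging number of parameters

The proof combines the usual cone argument for the lasso (e.g., Negahban et al., 2012) with localization by convexity, as in van de Geer (2008).

*Proof of Theorem 3.2.* Lemma A.3 applies since $\|\theta_*\|_1\le sc_1$. Take $c_2>16K^2$ and set $c_3=c_2/(8K^2)-2$. For $d\ge2$, Hoeffding's inequality and a union bound give

$$
\mathsf P\{\|\nabla G_n(\theta_*)\|_\infty>\lambda_n/2\}\le2d\exp\{-n\lambda_n^2/(8K^2)\}\le d^{-c_3}.
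$$

Consider an outcome in $\mathcal C_\kappa$ with $\|\nabla G_n(\theta_*)\|_\infty\le\lambda_n/2$. Let $\Delta=\tau(\hat\theta_n^\lambda-\theta_*)$, where $\tau$ is the largest number in $(0,1]$ for which $\|\Delta\|_1\le\rho$. By convexity, the penalized objective is no larger at $\theta_*+\Delta$ than at $\theta_*$. Therefore

$$
G_n(\theta_*+\Delta)-G_n(\theta_*)\le\lambda_n(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$

Combining this with Taylor's theorem and Lemma A.3 gives

$$
0\le\frac\epsilon2\Delta^{\mathsf T}\Sigma_n\Delta\le G_n(\theta_*+\Delta)-G_n(\theta_*)-\nabla G_n(\theta_*)^{\mathsf T}\Delta\le\frac{\lambda_n}2\left(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\right).
$$

Hence $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, and the definition of $\mathcal C_\kappa$ gives $\epsilon\kappa\|\Delta\|^2\le3\lambda_n\sqrt s\,\|\Delta\|$. It follows that

$$
\|\Delta\|\le\frac{3\sqrt s\,\lambda_n}{\epsilon\kappa},\qquad \|\Delta\|_1\le4\sqrt s\,\|\Delta\|\le\frac{12s\lambda_n}{\epsilon\kappa}.
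$$

Since $\lambda_n\to0$, the last bound is eventually less than $\rho$. Then $\tau=1$, so both bounds hold for $\hat\theta_n^\lambda-\theta_*$. □
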